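# Localization of Deep ReLU Networks: Function Counting and Minimax Rates under Bounded Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a class of VC dimension $d$ and infinite star number, the general bounds under bounded noise place the complexity term between $d+\log n$ and $d\log n$. We study this term for fully connected ReLU classifiers with unrestricted real parameters. Let $W$ be the number of weights, biases not counted.

For every fixed architecture with at least $2$ inputs and hidden widths at least $3$, we prove that the growth function has order exactly $n^W$. This extends the exponent in Cover's function counting theorem to all depths.

Suppose further that there are at least $4$ inputs and that hidden layer $\ell$ has $k_\ell\ge\max(16,\sqrt\ell)$ units. Then, up to absolute constants, $d\simeq\sum_\ell W_\ell\log k_\ell$, where $W_\ell$ counts the weights of the first $\ell$ layers. For Massart margin $\sqrt{d/n}\le h\le 1/2$, the minimax excess risk of such a network has order $\frac{d+W\log(nh^2/d)}{nh}$, and empirical risk minimization attains it.

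Finally, for $L\ge2$ hidden layers, equal input and hidden widths at least $3$, fixed $h\in(0,1)$ and $n\to\infty$, we determine the leading constant of the minimax risk up to a factor $1-1/L$.

## 1. Introduction

One of the oldest results of learning theory is Cover's function counting theorem [10]. It implies that a perceptron with $W$ weights realizes, at best, about $n^W$ classifications of $n$ points. For this class the number of weights, the VC dimension and the exponent of the growth function essentially coincide. Accordingly, its complexity term under bounded noise has order $W\log n$.

For a general class the VC dimension does not determine the rate under bounded noise. Zhivotovskiy and Hanneke [26] proposed the fixed point of the local empirical entropy as the appropriate complexity measure, and they estimated it for thresholds and for linear separators. It is natural to ask what happens for multilayer networks. Depth is known to increase their VC dimension by a factor proportional to the number of layers [2, 3]. The general bounds then multiply this larger dimension by a logarithm of the sample size.

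The aim of this paper is to show that these two effects add rather than multiply. Call an architecture *wide* if it has at least $4$ inputs and $k_\ell\ge\max(16,\sqrt\ell)$ units in hidden layer $\ell$. The widths are otherwise arbitrary. For wide architectures and $n\ge W$ we prove that the growth function $\mathcal S_{\mathcal F}$ and the VC dimension satisfy
$$
\Big(\frac nW\Big)^W\le \mathcal S_{\mathcal F}(n)\le e^{Cd}\Big(\frac nW\Big)^W,\qquad d\simeq\sum_{\ell=1}^LW_\ell\log k_\ell .
$$
We also show that localization cannot reduce the exponent $W$ by more than a constant factor. This yields the minimax rate $\frac{d+W\log(nh^2/d)}{nh}$ for $\sqrt{d/n}\le h\le1/2$.

The asymptotic results need no relation between width and depth. Suppose that the input layer and all $L$ hidden layers have the same width, at least $3$. For fixed $h\in(0,1)$, the minimax excess risk lies between $1-1/L-o(1)$ and $1+o(1)$ times
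$$
\frac{W\ln n}{n\ln\frac{1+h}{1-h}} .
$$

The paper is organized as follows:

- Section 2 contains the notation and earlier results.
- Section 3 collects tools from real algebraic geometry and empirical processes.
- Section 4 is devoted to the growth function. We show that every classification is determined by $W$ support points and a short message, and we construct a decision boundary that has $W$ independent degrees of freedom.
- In Section 5 we estimate the VC dimension and the local structure of the class.
- Section 6 contains the minimax rates.
- Section 7 gives examples, and Section 8 discusses open problems.

Two technical proofs are deferred to the appendix.

## 2. Notation and Previous Results

We write $t_+=\max(t,0)$ and $\log x=\ln\max(x,e)$. The symbols $\lesssim$, $\gtrsim$ and $\simeq$ hide absolute constants. We put $\operatorname{sign}(t)=1$ if $t>0$ and $\operatorname{sign}(t)=-1$ otherwise. All events that appear below are assumed to be measurable.

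An *architecture* is a sequence of positive integers $(k_0,\dots,k_L)$, with $L\ge1$ unless stated otherwise. We set $k_{L+1}=1$. A network maps $x\in\mathbb R^{k_0}$ to $F_\theta(x)=z^{L+1}$, where
$$
a^0=x,\qquad z^\ell=A_\ell a^{\ell-1}+b_\ell\in\mathbb R^{k_\ell},\qquad a^\ell=(z^\ell)_+ .
$$
The coordinates of $z^\ell$ are the *preactivations*. The parameter $\theta$ consists of all weights $A_\ell$ and biases $b_\ell$. We study $\mathcal F=\{\operatorname{sign}F_\theta\}$. Its VC dimension is $d$, and $\mathcal S_{\mathcal F}(n)$ is the largest number of classifications that it realizes on $n$ points. Define
$$
W_\ell=\sum_{j=1}^{\ell}k_{j-1}k_j,\qquad W=W_{L+1},\qquad U=k_1+\dots+k_{L+1},
$$
$$
D=\sum_{\ell=1}^LW_\ell\log k_\ell,\qquad D^+=\sum_{\ell=1}^LW_\ell\log(\ell k_\ell).
$$
There are $W+U$ parameters, and $U\le W\le2W_L\le 2D$. For wide architectures $D^+\le3D$. Any other fixed positive power of $\ell$ could replace $\sqrt\ell$ in the definition of wide, at the price of the constants.

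A learner observes $n$ independent copies of a pair $(X,Y)\sim P$ with $Y\in\{-1,1\}$. Let $R(f)=P(f(X)\ne Y)$, $\eta(x)=\mathbb E[Y\mid X=x]$ and $f^*=\operatorname{sign}\eta$. Then
$$
R(f)-R(f^*)=\mathbb E\,|\eta(X)|\,\mathbf 1[f(X)\ne f^*(X)].
$$
An empirical risk minimizer (ERM) is any $\hat f\in\mathcal F$ with the fewest errors on the sample.

**Definition 1 (Massart and Nédélec [17]).** The set $\mathcal P(h,\mathcal F)$ consists of the distributions with $f^*\in\mathcal F$ and $|\eta(X)|\ge h$ almost surely.

We consider the minimax excess risk over all, possibly randomized, learners $\tilde f$, and the worst-case risk of ERM in the realizable case:
$$
\mathcal R_n(h)=\inf_{\tilde f}\sup_{P\in\mathcal P(h,\mathcal F)}\mathbb E\big(R(\tilde f)-R(f^*)\big),\qquad
\mathcal E_n=\sup_{P\in\mathcal P(1,\mathcal F)}\mathbb E\sup_{\hat f\text{ ERM}}R(\hat f).
$$
For any class with $2\le d\le n$ and any $h\in(0,1]$, it is proved in [17] that
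$$
\mathcal R_n(h)\gtrsim\min\Big(\frac d{nh},\sqrt{\frac dn}\Big).\tag{1}
$$
ERM attains this bound when $h\le\sqrt{d/n}$. Now let $\sqrt{d/n}\le h\le1/2$. For classes with infinite star number, which include our networks, the general estimates reviewed in [26] are
$$
\frac{d+\log(nh^2)}{nh}\lesssim\mathcal R_n(h)\lesssim\frac{d\log(nh^2/d)}{nh}.\tag{2}
$$

Let $\mathcal M(\gamma,n)$ be the largest size of an $\varepsilon/2$-packing of a Hamming ball of radius $\varepsilon\ge\gamma$ in a projection of $\mathcal F$ onto $n$ points. The fixed point $\gamma^{\rm loc}_{1,1}(n)$ of [26] is the largest integer $\gamma$ with $\gamma\le\log\mathcal M(\gamma,n)$. It is proved there that
$$
\mathcal E_n\lesssim\gamma^{\rm loc}_{1,1}(n)/n\qquad(n>d).\tag{3}
$$

There are two classical bounds on the growth function of a ReLU network.

- The method of Goldberg and Jerrum [13] gives $\ln\mathcal S_{\mathcal F}(n)\lesssim WU+W\log n$. Its first term is far too large for wide networks.
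- The layer-by-layer method of Bartlett, Maiorov and Meir [3], refined by Bartlett, Harvey, Liaw and Mehrabian [2], gives $\ln\mathcal S_{\mathcal F}(n)\lesssim\sum_\ell W_\ell\log(n\ell k_\ell/W_\ell)$ for $n\ge W$. This is enough for $d\lesssim D^+$, but the factor $\log n$ is paid once per layer.

Lower bounds of order $WL\log(W/L)$ on the VC dimension are known for specially chosen architectures [2]. See [22] for related results at constant width.

Baldi and Vershynin [1] found a capacity formula in terms of the individual widths for threshold networks with Boolean inputs. For ReLU networks with bounded parameters, sharp covering numbers are due to Ou and Bölcskei [20]. Nagler [19] recently obtained regression rates without logarithmic factors over smoothness classes.

## 3. Preliminaries

We use two facts about real polynomials of degree at most $q$ in $v$ variables.

- **Warren [25].** Any $m\ge v$ such polynomials have at most $(4eqm/v)^v$ sign vectors without zero entries.
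- **Milnor [18].** The set of common zeros of any family of such polynomials has at most $(2q)^v$ connected components.

The next proposition is a standard consequence of chaining and peeling. We need a form that keeps the two parts of the complexity apart. Its proof is in the appendix.

**Proposition 2.** Suppose that a class $\mathcal F$ satisfies, for some $B\ge W\ge1$,
$$
\mathcal S_{\mathcal F}(m)\le e^B(m/W)^W\quad\text{for all }m\ge W.\tag{4}
$$
Let $h\in(0,1]$ and $P\in\mathcal P(h,\mathcal F)$. With probability at least $1-\delta$, every ERM satisfies
$$
R(\hat f)-R(f^*)\lesssim\frac{B+W\log(nh^2/B)+\log(1/\delta)}{nh}.
$$
The same bound, without the last term, holds in expectation.

## 4. The Growth Function

**Theorem 3.** There is an absolute constant $C$ such that, for every architecture and every $n\ge W$,
$$
\mathcal S_{\mathcal F}(n)\le e^{CD^+}(n/W)^W .
$$
If $k_0\ge2$ and $k_1,\dots,k_L\ge3$, then also $\mathcal S_{\mathcal F}(n)\ge(n/W)^W$.

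For the upper bound we charge each cell of the parameter space to an intersection of few hypersurfaces. This idea goes back to Warren [25]; see also [4, 16]. It allows us to run the layer-by-layer count of [2, 3] on only $W$ points, however large the sample is.

**Lemma 4 (Support points).** There is an integer $K$ with $\ln K\lesssim D^+$ such that the following holds for every finite $T\subset\mathbb R^{k_0}$. One can attach to each $S_0\subseteq T$ with $|S_0|\le W$ a list of at most $K$ classifiers. For all $S\subseteq T$ and $f\in\mathcal F$, the list of some $S_0\subseteq S$ contains a classifier that agrees with $f$ on $S$.

*Proof.* Every classification of $T$ by $\mathcal F$ is realized by a network whose biases are $\pm1$ and whose preactivations, including the output, do not vanish on $T$. To see this, lower the output bias slightly, and then perturb the biases layer by layer so that they and all preactivations on $T$ are nonzero. For each unit, divide its bias and incoming weights by the absolute value of the bias, and multiply its outgoing weights by the same number.

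Fix one such network for each classification of $T$. For each $x\in T$ and each unit $u$, choose $\epsilon_{x,u}>0$ smaller than all absolute preactivations of these finitely many networks on $T$. Choose these numbers algebraically independent over the countable field $\mathbb K$ generated by the coordinates of the points of $T$.

Given $S$ and $f$, take the fixed network that agrees with $f$ on $T$. Freeze its biases and regard the weights $\omega\in\mathbb R^W$ as variables. Let $\sigma_{x,u}$ be the sign of the preactivation of $u$ at $x$ in the fixed network.

Let $p_{x,u}(\omega)$ be the preactivation obtained when each earlier unit $u'$ is replaced by the identity if $\sigma_{x,u'}=1$, and by zero otherwise. For $u$ in layer $\ell$, this is a polynomial over $\mathbb K$ of degree at most $\ell$ in the first $W_\ell$ weights. The set
$$
\Omega=\{\omega:\ \sigma_{x,u}\,p_{x,u}(\omega)\ge\epsilon_{x,u}\ \text{for all }x\in S\text{ and all }u\}
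$$
is closed and nonempty. By induction over the layers, every $\omega\in\Omega$ has preactivations $p_{x,u}(\omega)$ on $S$, and so agrees with $f$ there.

Choose $\omega^*\in\Omega$ whose set $A$ of tight constraints is maximal under inclusion. Let $V$ be the connected component of $\omega^*$ in the algebraic set
$$
\{\omega:\ \sigma_{x,u}\,p_{x,u}(\omega)=\epsilon_{x,u}\ \text{for all }(x,u)\in A\}.
$$
By maximality, all other constraints are strict at every point of $V\cap\Omega$. Thus $V\cap\Omega$ is both open and closed in $V$, and $V\subseteq\Omega$.

The field generated over $\mathbb K$ by the first $W_\ell$ coordinates of $\omega^*$ has transcendence degree at most $W_\ell$. It contains $\epsilon_{x,u}$ for every $(x,u)\in A$ with $u$ in the first $\ell$ layers. Hence $A$ has at most $W_\ell$ such elements. In particular, the set $S_0$ of points occurring in $A$ has at most $W$ elements.

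Given $S_0$, the component $V$ is determined by the following data.

1. The biases, for which there are at most $2^W$ choices.
2. The signs $\sigma_{x,u}$ for $x\in S_0$. Warren's bound, applied one layer at a time, gives at most $\prod_{\ell\le L+1}(4e\ell k_\ell W/W_\ell)^{W_\ell}$ choices.
3. The set $A$. In layer $\ell$ it has at most $W_\ell$ out of at most $Wk_\ell$ possible elements. This gives at most $\prod_{\ell\le L+1}(ek_\ell W/W_\ell)^{W_\ell}$ choices.
4. The component itself. Milnor's bound gives at most $(2L+2)^W$ choices.

For each choice of these data, we put one network from the corresponding component in the list of $S_0$. Since
$$
W_\ell\ln(W/W_\ell)\le2W_\ell\ln\ell+W/\ell^2
$$
and $W\le2W_L$, the logarithm of the number of choices is $\lesssim D^+$. ∎

For the lower bound, call $x$ *smooth* if no hidden preactivation vanishes at $x$. Call it a *simple zero* if, in addition, $F_\theta(x)=0$ and $\nabla_xF_\theta(x)\ne0$.

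For suitable architectures and parameters, the real-valued function $F_\theta$ determines $\theta$ up to permutation and rescaling of units [14, 21]. We need an infinitesimal version in which only the decision boundary is observed. The fact that bends of this boundary reveal hidden units is also used in model extraction [8].

**Lemma 5 (A rigid boundary).** Let $L\ge0$, $k_0\ge2$ and $k_1,\dots,k_L\ge3$. Some network has $W$ simple zeros $x_1,\dots,x_W$ at which the vectors $\nabla_\theta F_\theta(x_j)$ are linearly independent.

*Proof.* Put $\phi(x)=(1,a^L(x))$, so that $F=F_\theta$ is a linear function of $\phi$. We use induction on $L$ and maintain one more property:

$(*)$ There are a linear function $G$ of $\phi$ and smooth points $y_1,\dots,y_{k_L-1}$ such that $F(y_i)=G(y_i)=0$, the gradients $\nabla_xF$ and $\nabla_xG$ are independent at each $y_i$, and the vectors $\phi(y_i)$ are independent.

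For $L=0$, let $F$ and $G$ be the first two coordinates. Choose $k_0$ affinely independent points in $\{F=0\}$ and $k_0-1$ affinely independent points in $\{F=G=0\}$.

We now append a hidden layer with $k\ge3$ units.

*Step 1: the new layer.* Scale $G$ so that $|G(x_j)|<1$ for all $j$. Near each $y_i$ the map $(G,F)$ is affine and has rank two. So for small $q=(g,t)$ there are smooth points $y_i(q)$, in the same affine pieces as the $y_i$, with $(G,F)(y_i(q))=q$ and with the vectors $\phi(y_i(q))$ independent. After multiplying $F$ by a large constant, this holds for all $q\in[-\rho,\rho]\times[0,1]$, for some $0<\rho<1/k$.

Fix $1-\rho/2<\beta_3<\dots<\beta_k<1$ and $M=2/\rho$. Define
$$
\psi(t)=\beta_3-(\beta_3-t)_+-\sum_{u=4}^k(t-\beta_u)_+,
$$
$$
\Phi(g,t)=\psi(t)-M(t-1-g)_+-M(t-1+g)_+ .
$$
The new network is $F'=\Phi(G,F)$. The last two terms of $\Phi$ are its units $1$ and $2$, and unit $u\ge3$ has its knot at $\beta_u$.

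For general values of the new parameters, let $w_u\in\mathbb R^{k_L+1}$ be the outgoing weight of unit $u$ times the vector formed by its bias and incoming weights. Let $b$ be the output bias and $e_0=(1,0,\dots,0)$. Where the set of active new units is $I$, we have
$$
F'=\langle c_I,\phi\rangle,\qquad c_I=be_0+\sum_{u\in I}w_u .
$$
At our parameter values, all these vectors lie in the span of the three independent coefficient vectors of $1$, $G$ and $F$. We identify this span with the affine functions of $(g,t)$.

*Step 2: its zeros.* Near each $x_j$ only unit $3$ is active and $F'=F$. So the $x_j$ remain simple zeros.

On $J=(1-\rho/2,1)$ we have $0<\psi<1$. For $t\in J$ put
$$
q_1(t)=\big(-(1-t)-\psi(t)/M,\ t\big),\qquad q_2(t)=\big((1-t)+\psi(t)/M,\ t\big).
$$
Both points lie in $[-\rho,\rho]\times[0,1]$. At $q_\nu(t)$ we have $\Phi=0$ and $\partial_g\Phi=\pm M$. The preactivation of unit $\nu$ is positive there, and that of unit $3-\nu$ is negative.

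The knots divide $J$ into open intervals. On these, the sets of active units among $3,\dots,k$ are, in order,
$$
\{3\},\ \varnothing,\ \{4\},\ \{4,5\},\ \dots,\ \{4,\dots,k\}.\tag{5}
$$
For $t$ in any of these intervals, all points $y_i(q_\nu(t))$ are simple zeros of $F'$.

*Step 3: the rank.* A dot denotes differentiation along a direction in the new parameter space. Let $\mathcal K$ be the space of directions with $\dot F'=0$ at all simple zeros. The new network has $U+k$ biases, so it suffices to prove $\dim\mathcal K\le U+k$.

Near each $x_j$, and for nearby parameters, the new network coincides with a network of the old architecture whose output vector is $c_{\{3\}}$. Send a direction in $\mathcal K$ to the pair formed by its part in the old hidden layers and $\dot c_{\{3\}}$. The image annihilates the $W$ old gradients, so it has dimension at most $U$. It remains to show that the kernel of this map has dimension at most $k$. Take a direction in the kernel. Then $\dot\phi=0$ and $\dot c_{\{3\}}=0$.

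Fix a set $I$ from (5) and $\nu\in\{1,2\}$. Take two distinct points $q,q'$ of the corresponding segment of the curve $q_\nu$. The $k_L$ vectors
$$
\phi(y_1(q)),\ \dots,\ \phi(y_{k_L-1}(q)),\ \phi(y_1(q'))
$$
are independent, because some affine function of $(g,t)$ vanishes at $q$ but not at $q'$. Both the nonzero vector $c_{I\cup\{\nu\}}$ and its derivative annihilate them. Therefore
$$
\dot c_{I\cup\{\nu\}}=\mu_{I,\nu}\,c_{I\cup\{\nu\}}
$$
for some number $\mu_{I,\nu}$.

Let $I$ and $I'=I\cup\{u\}$ be neighbours in (5). Subtraction gives
$$
\dot w_u=(\mu_{I',\nu}-\mu_{I,\nu})\,c_{I\cup\{\nu\}}+\mu_{I',\nu}\,w_u,\qquad\nu=1,2.\tag{6}
$$
The vectors $c_{I\cup\{1\}}$, $c_{I\cup\{2\}}$ and $w_u$ are independent. Indeed, $w_u\ne0$ vanishes at both $q_1(\beta_u)$ and $q_2(\beta_u)$, whereas $c_{I\cup\{\nu\}}$ vanishes at $q_\nu(\beta_u)$ and not at the other point. Comparing the two equations (6) for each pair of neighbours, we find that all $\mu_{I,\nu}$ equal one number $\mu$. We also find that $\dot w_u=\mu w_u$ for $u\ge3$.

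Now $0=\dot c_{\{3\}}=\dot b\,e_0+\mu w_3$ forces $\dot b=\mu=0$. Then $\dot w_\nu=\dot c_{\{\nu\}}=0$ for $\nu=1,2$ as well. So every $\dot w_u$ vanishes. Since the outgoing weights are nonzero, their $k$ derivatives determine the direction. The kernel therefore has dimension at most $k$.

*Step 4: property $(*)$.* Choose $\tau_3\in(1-\rho/2,\beta_3)$ and $\tau_u\in(\beta_u,\beta_{u+1})$ for $u\ge4$, where $\beta_{k+1}=1$. Choose the coefficients of
$$
\zeta(t)=1+\alpha_3(\beta_3-t)_++\sum_{u=4}^k\alpha_u(t-\beta_u)_+
$$
successively so that $\zeta(\tau_u)=0$ for all $u\ge 3$. By induction, $\zeta$ is nonzero at every knot and $\zeta'(\tau_u)\ne0$.

Take $G'=\zeta(F)$ and the $k-1$ points
$$
y_1(q_1(\tau_3)),\ \dots,\ y_1(q_1(\tau_k)),\ y_1(q_2(\tau_3)).
$$
The gradients of $F'$ and $G'$ are independent at these points, since $\partial_g\Phi\neq0$. The outputs of units $3,\dots,k$ at the first $k-2$ points form a nonsingular triangular matrix. Unit $2$ is active only at the last point. Hence the new feature vectors are independent. ∎

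**Lemma 6 (Independent thresholds).** Under the assumptions of Lemma 5, there are $W$ disjoint segments in $\mathbb R^{k_0}$ with the following property. For any choice of one point in each segment, some network vanishes at the chosen points and is strictly increasing along each segment, in a fixed orientation.

*Proof.* Take the network $\theta$ of Lemma 5 and let $v_j=\nabla_xF_\theta(x_j)$. For $\theta'$ near $\theta$ and small $s$, the function $s\mapsto F_{\theta'}(x_j+sv_j)$ is strictly increasing. The system
$$
F_{\theta'}(x_j+s_jv_j)=0,\qquad j=1,\dots,W,
$$
has a surjective derivative in $\theta'$ at $(\theta,0)$. By the implicit function theorem, it has a solution near $\theta$ for all sufficiently small $s_1,\dots,s_W$. ∎

*Proof of Theorem 3.* Lemma 4 with $S=T$ gives $\mathcal S_{\mathcal F}(n)\le K(en/W)^W$. For the lower bound, place $\lfloor n/W\rfloor$ points inside each segment of Lemma 6. They receive at least $(\lfloor n/W\rfloor+1)^W$ classifications. ∎

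## 5. VC Dimension and Local Structure

Thresholds have large global entropy but bounded local entropy [26]. So Theorem 3 alone does not produce a logarithm in the minimax risk. For that we need a local structure.

**Definition 7.** The class $\mathcal F$ *contains $r$ stars* if for every $m$ there are disjoint $m$-point sets $\mathcal B_1,\dots,\mathcal B_r$ with the following property. Every classification of their union with at most one positive point in each $\mathcal B_i$ is realized by $\mathcal F$.

Clearly $r\le d$. Let $W^-=W_{L-1}+k_{L-1}$ be the number of weights of the architecture $(k_0,\dots,k_{L-1})$.

**Theorem 8.**

1. For every architecture, $d\lesssim D^+$.
2. If $k_0\ge4$ and $k_1,\dots,k_L\ge16$, then $d\gtrsim D$ and $\mathcal F$ contains $r\gtrsim W$ stars.
3. If $k_0\ge2$ and $k_1,\dots,k_L\ge3$, then $\mathcal F$ contains $W^-$ stars.

In particular, $d\simeq D$ for every wide architecture.

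Part 2 uses bit extraction [2, 3] and sawtooth functions [23]. The following lemma fits these devices into an arbitrary sequence of widths. Put
$$
\kappa_0=\Big\lfloor\frac{k_0-2}{2}\Big\rfloor\ge1,\qquad\kappa_\ell=\Big\lfloor\frac{k_\ell-4}{6}\Big\rfloor\ge2,\qquad\Lambda(t)=\Big(\frac12-|t|\Big)_+ .
$$
Then $\kappa_\ell\simeq k_\ell$ for all $0\le \ell\le L$.

**Lemma 9.** Under the assumptions of part 2, there are inputs $x(j,a,s,y)$, indexed by $1\le j\le L$, $1\le a\le\kappa_{j-1}$, $s\in[0,1]$ and $y\ge0$, with the following property. Let $g_{j,a,b}$, $1\le b\le\kappa_j$, be arbitrary affine functions of $s$. Let each $T_\ell$ be a linear combination of at most $\kappa_\ell$ functions $(t-\tau)_+$ with $\tau\ge0$, and let $c\in\mathbb R$. Then some network satisfies, at all these inputs,
$$
F\big(x(j,a,s,y)\big)=T_L\circ\dots\circ T_{j+1}\Big(\sum_{b=1}^{\kappa_j}\Lambda\big(y-g_{j,a,b}(s)\big)\Big)-c .
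$$

*Proof.* Number the pairs $(j,a)$ with $j\ge2$ lexicographically by $\nu(j,a)=1,2,\dots$. Let $e_a$ be the coordinate vectors of $\mathbb R^{\kappa_0}$. Padding with zeros, put
$$
x(1,a,s,y)=(0,y,e_a,se_a),\qquad x(j,a,s,y)=(2\nu(j,a)+s,\,y)\quad(j\ge2).
$$
Two units in each layer copy the first two coordinates $x_1,x_2$, which are nonnegative.

Let $G_{j,b}$ equal $g_{j,a,b}(s)$ at the inputs with first index $j$, and $-1$ at the other inputs. The function $G_{1,b}$ is affine in the input.

For $j\ge2$, give layer $j-1$ the $2\kappa_{j-1}+2$ units $(x_1-i)_+$, where $i$ is an integer and $2\nu(j,1)-1\le i\le2\nu(j,\kappa_{j-1})+2$. Their span contains every linear spline with these knots that vanishes outside the range of the knots. Hence $G_{j,b}$ is affine in the outputs of layer $j-1$.

The function $\Lambda$ is a combination of three ReLU units. So $3\kappa_j$ units of layer $j$ provide $r_j=\sum_b\Lambda(y-G_{j,b})$, which vanishes at inputs whose first index is not $j$. Finally, put $o_1=r_1$ and $o_\ell=T_\ell(o_{\ell-1})+r_\ell$, using $\kappa_\ell$ further units of layer $\ell$, and output $o_L-c$. Since $T_\ell(0)=0$, the formula holds. Layer $\ell$ uses at most $6\kappa_\ell+4\le k_\ell$ units. ∎

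The next lemma is a variant of a result of Eisenstat [11]. A short proof is in the appendix.

**Lemma 10.** Unions of at most $\kappa$ lines $y=\alpha x+\beta$ with integer coefficients shatter a set of $\gtrsim\kappa\log\kappa$ points with positive integer coordinates.

*Proof of Theorem 8.* If $d\ge W$, Theorem 3 gives
$$
d\ln2\le CD^++W\ln(d/W)\le CD^++d/e .
$$
If $d<W$, then $d\le 2D^+$. This proves part 1.

For part 3, apply Lemma 6 to $(k_0,\dots,k_{L-1})$ and place $\mathcal B_i$ on the $i$th segment. Let $F$ vanish at the selected point of $\mathcal B_i$, or elsewhere on the segment if no point is selected. Two units of layer $L$ compute $\epsilon-|F|$. For small $\epsilon>0$ this gives the required classification.

For part 2 we apply Lemma 9 three times.

*Stars.* Take $T_\ell(t)=t_+$ and $c=0$. To each triple $(j,a,b)$ attach the points $x(j,a,0,y)$ with $y\in\{bm+1,\dots,bm+m\}$. Let $g_{j,a,b}$ be constant, equal to the selected value of $y$, or to $-1$ if no point is selected. We obtain $\sum_j\kappa_{j-1}\kappa_j\gtrsim W$ stars.

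*Width.* Keep $T_\ell$ and $c$. For each $(j,a)$, place a copy of the set of Lemma 10 with $\kappa=\kappa_j$ in the $(s,y)$-plane, rescaling its first coordinate into $[0,1]$. Set the unused functions $g_{j,a,b}$ equal to $-1$. The positive points are exactly those on the graphs of the $g_{j,a,b}$, and different copies are hand controlled by different functions. Hence
$$
d\gtrsim\sum_{j=1}^Lk_{j-1}k_j\log k_j.\tag{7}
$$

*Depth.* Let $\|t\|$ be the distance from $t$ to the nearest integer. On $[0,1/2]$ the function $\|\kappa_\ell t\|$ has $\kappa_\ell$ linear pieces, so we may take it as $T_\ell$. On this interval,
$$
T_L\circ\dots\circ T_{j+1}(t)=\|M_jt\|,\qquad M_j=\prod_{\ell=j+1}^L\kappa_\ell .
$$
Choose $c=1/4$ and $g_{j,a,b}(s)=b+\frac12-s\,\xi_{j,a,b}$ with $\xi_{j,a,b}\in(0,1/2)$. At $y=b$ only the $b$th summand can be nonzero, and it equals $s\,\xi_{j,a,b}$. Therefore
$$
F\big(x(j,a,2^i/M_j,b)\big)=\|2^i\xi_{j,a,b}\|-\frac14,\qquad0\le i\le\log_2M_j .
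$$
The map $t\mapsto\|2t\|$ sends each of $(0,1/4)$ and $(1/4,1/2)$ onto $(0,1/2)$. So the choice of $\xi_{j,a,b}$ can produce any sequence of signs, and
$$
d\gtrsim\sum_{j=1}^Lk_{j-1}k_j\sum_{\ell=j+1}^L\log k_\ell.\tag{8}
$$
The right-hand sides of (7) and (8) add up to $D$. ∎

## 6. Minimax Rates

This section contains our main statistical results. The first is nonasymptotic.

**Theorem 11.** Let the architecture be wide and let $n>d$. If $\sqrt{d/n}\le h\le1/2$, then
$$
\mathcal R_n(h)\simeq\frac{d+W\log(nh^2/d)}{nh},
$$
and every ERM attains this rate. In the realizable case,
$$
n\,\mathcal E_n\simeq\gamma^{\rm loc}_{1,1}(n)\simeq d+W\log(n/d).
$$

The second concerns the leading constant. Put $\lambda=\ln\frac{1+h}{1-h}$.

**Theorem 12.** Fix an architecture with $k_0\ge2$ and $k_1,\dots,k_L\ge3$, and fix $h\in(0,1)$. Then
$$
\frac{W^-}{\lambda}\le\liminf_{n\to\infty}\frac{n\,\mathcal R_n(h)}{\ln n}\le\limsup_{n\to\infty}\frac{n\,\mathcal R_n(h)}{\ln n}\le\frac W\lambda .
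$$
If $k_0=\dots=k_L$, then $W^-\ge(1-1/L)W$.

Both lower bounds come from a change of measure. The same computation underlies capacity per unit cost in information theory [24].

**Lemma 13.** Suppose that $\mathcal F$ contains $r$ stars. Let $h,\epsilon\in(0,1)$, $m\ge2$ and $w=\frac{(1-\epsilon)\ln m}{nh\lambda}$. If $rmw\le1$, then
$$
\mathcal R_n(h)\ge\frac{(1-\epsilon)\,r\ln m}{n\lambda}\Big(1-m^{-\epsilon/2}-\frac{4\lambda}{h\epsilon^2\ln m}\Big).
$$

*Proof.* Take $r$ blocks of $m$ points and one spare point, which is always classified as negative. Definition 7 with $m+1$ in place of $m$ supplies them. Give mass $w$ to each point of the blocks and the remaining mass to the spare point. Choose one point uniformly and independently in each block. Let $f^*$ be positive exactly at these points of the support, and put $\eta=hf^*$.

Fix a block and condition on the choices in the other blocks. Let $Q_a$ be the law of the sample when $a$ is chosen, and $Q_0$ its law when the block has no positive point. Then
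$$
\ln\frac{dQ_a}{dQ_0}=\lambda\sum_{i=1}^nY_i\,\mathbf 1[X_i=a].
$$
Under $Q_a$ this has mean $(1-\epsilon)\ln m$ and variance at most $nw\lambda^2\le(\lambda/h)\ln m$.

Let $E_a$ be the event that the learner's output is positive in this block exactly at $a$. We split according to whether the likelihood ratio exceeds $m^{1-\epsilon/2}$ and apply Chebyshev's inequality:
$$
Q_a(E_a)\le\frac{4\lambda}{h\epsilon^2\ln m}+m^{1-\epsilon/2}Q_0(E_a).
$$
The events $E_a$ are disjoint, so the last term has average at most $m^{-\epsilon/2}$ over $a$. Outside $E_a$ the block contributes at least $hw$ to the excess risk. Summing over the blocks proves the claim. ∎

*Proof of Theorem 11.* By Theorems 3 and 8, condition (4) holds with $B\simeq d$. Proposition 2 gives the upper bound on $\mathcal R_n(h)$ and shows that ERM attains it.

For the lower bound, apply Lemma 13 with $r\gtrsim W$, $\epsilon=1/2$ and $m=\lfloor\sqrt{nh^2/d}\rfloor$. Since $2h\le\lambda\le3h$ and $r\le d$, we have $rmw\le1$. If $m$ exceeds a suitable absolute constant, then
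$$
\mathcal R_n(h)\gtrsim\frac{W\log(nh^2/d)}{nh}.
$$
For smaller $m$ this quantity is $\lesssim d/(nh)$. In either case (1) completes the bound.

In the realizable case, take $m=\lfloor\sqrt{n/d}\rfloor$. Give mass $w=(\ln m)/(4n)$ to each point of the blocks and the rest to a spare point. Let the target be negative on the support. Occupancy indicators are negatively associated, so the probability that the sample contains an entire given block is at most
$$
\big(1-(1-w)^n\big)^m\le\exp(-me^{-2nw})=e^{-\sqrt m}.
$$
Some consistent classifier errs at one unseen point of every block that has such a point. Hence $\mathcal E_n\gtrsim rw$. Together with (1) and (3), this gives
$$
d+W\log(n/d)\lesssim n\,\mathcal E_n\lesssim\gamma^{\rm loc}_{1,1}(n)\le\log\mathcal S_{\mathcal F}(n)\lesssim d+W\log(n/d).
$$
The last step uses Theorem 3 and $W\ln(d/W)\le d$. ∎

The upper bound in Theorem 12 needs a different learner. We use exponential weights, as in the analysis of bounded noise in [6], but trust them only where their vote is almost unanimous. The remaining region has small probability and is learned separately. A similar conditioning on a small region appears in the realizable analysis of [26].

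**Proposition 14.** If a class satisfies (4), then for every fixed $h\in(0,1)$,
$$
\limsup_{n\to\infty}\frac{n\,\mathcal R_n(h)}{\ln n}\le\frac W\lambda .
$$

*Proof.* Fix $\epsilon\in(0,1)$ and split the sample into parts of sizes $n_2=\lceil\epsilon n\rceil$ and $n_1=n-n_2$. All estimates below are uniform over $P\in\mathcal P(h,\mathcal F)$.

*First stage.* On the set of classifications $v$ of $X_1,\dots,X_{n_1}$ by $\mathcal F$, define probability distributions
$$
\pi_t(v)\propto\exp\big(-\lambda\,|\{i<t:\ v_i\ne Y_i\}|\big).
$$
Let $v^*$ be the classification by $f^*$. Put $p_t=\pi_t\{v:v_t\ne v^*_t\}$ and $h_t=|\eta(X_t)|$. Given all the $X_i$ and the labels before time $t$, the expected increment of $\ln\pi_t(v^*)$ is $\Delta(p_t,h_t)$, where
$$
\Delta(p,u)=-\frac{1+u}2\ln(1-p+pe^{-\lambda})-\frac{1-u}2\ln(1-p+pe^{\lambda}).
$$
Telescoping gives
$$
\sum_{t=1}^{n_1}\mathbb E\,\Delta(p_t,h_t)\le\ln\mathcal S_{\mathcal F}(n_1).\tag{9}
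$$

We have $\frac{1+h}2e^{-\lambda}+\frac{1-h}2e^\lambda=1$. So Jensen's inequality gives $\Delta(p,h)\ge0$, with strict inequality for $p>0$. Moreover, $\Delta$ is continuous and nondecreasing in $u$, and $\Delta(1,u)=u\lambda$. Hence there are $\tau\in(0,1/2)$ and $c>0$, depending only on $h$ and $\epsilon$, such that for all $u\in[h,1]$,
$$
\Delta(p,u)\ge(1-\epsilon)u\lambda\ \text{ if }p\ge1-\tau,\qquad\Delta(p,u)\ge c\ \text{ if }p\ge\tau.\tag{10}
$$

At time $t$, predict the label of $X_t$ that has $\pi_t$-weight above $1-\tau$, and abstain if there is none. This rule does not use $Y_t$. Choose $t$ uniformly at random, and classify a new point $x$ by applying the rule with $x$ in place of $X_t$. Let $A$ be the set of points where the rule abstains.

Replacing $X_t$ by an independent test point preserves the joint distribution of all variables that the rule uses. By (9) and (10), the expected excess risk outside $A$ is at most
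$$
\frac{\ln\mathcal S_{\mathcal F}(n_1)}{(1-\epsilon)\lambda n_1}=\frac{(W+o(1))\ln n}{(1-\epsilon)^2\lambda n}.
$$
For the same reason, $a=P(X\in A)$ satisfies $\mathbb Ea=O(\ln n/n)$.

*Second stage.* Condition on the first stage. On $A$, use an ERM based on the $N$ observations of the second part that fall in $A$. The conditional distribution on $A$ again satisfies the bounded noise condition. By Proposition 2, the expected excess risk on $A$ is at most
$$
C'\,\mathbb E\,\frac{a\ln(N+2)}{N+1}=\frac{C'}{n_2+1}\,\mathbb E\ln(N'+1)\le\frac{C'\ln\big(1+(n_2+1)a\big)}{n_2+1}.
$$
Here $N\sim\mathrm{Bin}(n_2,a)$, $N'\sim\mathrm{Bin}(n_2+1,a)$, and $C'$ depends only on $B$, $W$ and $h$. By Jensen's inequality, the expectation over the first stage is $O(\ln\ln n/n)$. It remains to let $\epsilon\to0$. ∎

*Proof of Theorem 12.* The upper bound follows from Theorem 3 and Proposition 14. For the lower bound, apply Lemma 13 with $r=W^-$, as Theorem 8 allows, and $m=\lfloor n/\ln^2n\rfloor$. Then $rmw\to0$. We let $n\to\infty$ and afterwards $\epsilon\to0$. If all widths equal $N$, then $W=LN^2+N$ and $W^-=W-N^2$. ∎

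## 7. Estimates for Specific Architectures

**Example 15 (Constant width).** Let all widths, including that of the input, equal $N\ge\max(16,\sqrt L)$. Then $W\simeq N^2L$ and $d\simeq N^2L^2\log N$. For $\sqrt{d/n}\le h\le1/2$,
$$
\mathcal R_n(h)\simeq\frac{N^2L\,\big(L\log N+\log(nh^2/d)\big)}{nh}.
$$
Thus neither side of (2) is sharp uniformly over these networks.

In the realizable case the optimal expected risk has order $d/n$ [15]. By Theorem 11, the worst ERM exceeds it by a factor of order
$$
1+\frac{\log(n/d)}{L\log N}.
$$
So all consistent networks are optimal up to a constant factor precisely in the range $d<n\le N^{O(L)}$. The growth bound of [2] gives this conclusion for $n\le N^{O(1)}$.

**Example 16 (Position of a wide layer).** In Example 15, enlarge one hidden layer to width $NL^2$. Then $W\simeq N^2L^2$ wherever this layer is placed. If it is the first hidden layer, Theorem 8 gives $d\simeq WL\log N$. If it is the last, then $d\simeq W\log N$. The two architectures have the same depth and comparable numbers of weights, but their VC dimensions differ by a factor of order $L$. For fixed $h\le1/2$ and large $n$, their minimax risks nevertheless have the same order.

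## 8. Discussion and Open Problems

It was conjectured in [26] that the fixed point of the local empirical entropy characterizes the worst-case risk of ERM in the realizable case. Theorem 11 confirms this, in expectation, for wide ReLU networks and computes the fixed point.

Lemma 4 also gives a sample compression scheme in the sense of Floyd and Warmuth [12]. The scheme keeps at most $W$ unlabeled points and $O(D^+)$ additional bits. The lemma is stated on a finite domain, and the compactness argument of [5] extends it to $\mathbb R^{k_0}$ if the reconstruction may be any function. For wide architectures the total size is therefore $O(d)$.

The number $W$ of retained points cannot be reduced when $k_0\ge2$ and the hidden widths are at least $3$. Indeed, keeping $W-1$ points and a bounded number of bits would give $\mathcal S_{\mathcal F}(n)=O(n^{W-1})$, contrary to Theorem 3.

Several questions remain open.

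1. When the depth exceeds every fixed power of the width, our bounds $D$ and $D^+$ do not match. The discrepancy comes from the degrees of the polynomials in Lemma 4 and is already present in [2]. It affects neither the exponent in Theorem 3 nor Theorem 12.
2. Theorem 12 leaves the contribution of the last hidden layer undetermined. For networks with one hidden layer, this is the main part of the leading constant.
3. For wide architectures, the ratio $\mathcal S_{\mathcal F}(n)/(n/W)^W$ lies between $1$ and $e^{Cd}$. We do not know whether it remains exponentially large in $d$ as $n\to\infty$.

## Appendix A. Proofs

*Proof of Proposition 2.* Let $Q$ be any distribution and $\varepsilon\in(0,1]$. Suppose that $N$ classifiers disagree pairwise with $Q$-probability greater than $\varepsilon$. By the union bound, some $m=\lceil2\ln N/\varepsilon\rceil$ points separate them all. If $\ln N\ge W$, then (4) gives
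$$
\ln N\le B+W\ln(3/\varepsilon)+W\ln\frac{\ln N}W\le B+W\ln(3/\varepsilon)+\frac{\ln N}e .
$$
In every case, $\ln N\le2B+2W\ln(3/\varepsilon)$. Consequently, the excess losses
$$
g_f(x,y)=\mathbf 1[f(x)\ne y]-\mathbf 1[f^*(x)\ne y]
$$
have $L_2(Q)$ covering numbers at most $(A/\varepsilon)^{4W}$ for every $Q$, where $A=\sqrt3\,e^{B/(2W)}\ge e$.

Let $P_n$ be the empirical mean, and let $Z$ be the supremum of $(P-P_n)g_f$ over a subclass on which $Pg_f^2\le\sigma^2\le1$. The maximal inequality [9, Corollary 5.1] and Bousquet's inequality [7] give, with probability at least $1-e^{-t}$,
$$
Z\lesssim\sigma\sqrt{\frac{W\ln(A/\sigma)+t}n}+\frac{W\ln(A/\sigma)+t}n.\tag{11}
$$

Put $\Gamma=B+W\log(nh^2/B)+\log(1/\delta)$ and $r_j=2^jC\,\Gamma/(nh)$ for $j\ge0$. Bounded noise implies $Pg_f^2\le Pg_f/h$. Apply (11) to $\{g_f:Pg_f\le2r_j\}$, with $\sigma^2=\min(1,2r_j/h)$ and $t=\log(1/\delta)+j+1$. Then $W\ln(A/\sigma)+t\lesssim2^j\Gamma$, so $Z\le r_j$ for a large absolute constant $C$.

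These bounds hold for all $j$ simultaneously with probability at least $1-\delta$. Every ERM has $P_ng_{\hat f}\le0$. On this event $Pg_{\hat f}$ therefore lies in none of the intervals $(r_j,2r_j]$, and so $Pg_{\hat f}\le r_0$. Integrating over $\delta$ gives the bound in expectation. ∎

*Proof of Lemma 10.* Put $K=\lfloor\kappa/8\rfloor$ and $m=\lfloor\frac12\log_2K\rfloor$. For bounded $\kappa$ one point suffices, so assume $m\ge16$.

Consider the grid $\{1,\dots,m\}\times\{1,\dots,2K\}$ and the $K2^m$ lines with $1\le\alpha\le2^m$ and $1\le\beta\le K$. Each line contains $m$ grid points, and each grid point lies on at most $2^m$ lines. Select each line independently with probability $q=2^{-m-1}$. Let $Z$ be the set of selected lines and $V$ the set of grid points that they cover. The entropy of $Z$, in bits, satisfies $H(Z)\ge K(m+1)/2$.

Fix a line. Each of its grid points is covered by another selected line with probability at most $1/2$. These events are independent, because two lines share at most one point. So the expected number of lines whose grid points all lie in $V$ is at most $K2^m(q+2^{-m})=3K/2$. Since $Z$ is a subset of these lines,
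$$
H(Z\mid V)\le3K/2,\qquad H(V)\ge K(m-2)/2 .
$$

Let $\mathcal N$ be the number of traces on the grid of unions of at most $8K$ lines. Markov's inequality gives $\Pr(|Z|>8K)\le1/16$. Hence
$$
H(V)\le1+\log_2\mathcal N+\frac{2Km}{16},
$$
and $\log_2\mathcal N\ge Km/4$. The grid has $2Km$ points. By the Sauer–Shelah lemma, it contains a shattered set of size $\gtrsim Km\simeq\kappa\log\kappa$. ∎
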